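\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Asymptotically Optimal Open-Loop Traffic for the MGF of the AoI in Multi-Source Bufferless Tandems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ sources whose status updates cross $n\ge2$ bufferless exponential servers in series, all preemptive or all blocking. For two servers and Poisson traffic, Moltafet, Leinonen, and Codreanu found the moment generating function (MGF) of the age of information (AoI). We determine how far the AoI, averaged over the sources, can be lowered as $N\to\infty$ by arbitrary open-loop traffic, that is, traffic independent of the service times. We prove an explicit lower bound on the average AoI and on the MGF at $s/N$, for every positive $s$ below the smallest service rate, with or without a cap on the packet rate. Evenly spaced round-robin traffic meets the bound within a factor $1+O(N^{-1/2})$. Without a cap, the optimum is strictly below the best average AoI of equal-rate Poisson sources, which is not the case for a single server. The infimum of the limiting ratio is about $0.855$ for two servers and about $0.765$ over all tandems. For two equal servers, the range of $s$ on which the limiting MGF can be made finite is doubled.
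\end{abstract}

\section{Introduction}

A monitor that acts on sensor data needs that data to be recent. The age of information (AoI) \cite{kaul} expresses this need: the AoI of a source is the time since the generation of its newest update available at the sink. When updates must be processed after transmission, they cross several servers in series and can be lost at each of them.

For Poisson traffic, such systems are well understood. The average AoI of several sources sharing one preemptive server was derived in \cite{yateskaul}. Lines and networks of servers with a single source were analyzed in \cite{yates,nasser,sinha}. The authors of \cite{source} considered several sources, a transmitter server, and a sink server, and obtained the moment generating function (MGF) of the AoI under a preemptive and a blocking policy. Recent multi-source work such as \cite{elapsed} keeps the Poisson traffic and tunes the preemption rule of a single server.

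In this paper, we keep the servers and policies of \cite{source} and ask how much can be gained by choosing the traffic. The sources may coordinate in any way, but they receive no feedback. With one server, no traffic has an average AoI below $(N-2)/\mu$, while heavy Poisson traffic approaches $N/\mu$. We show that the second server of \cite{source} changes this. For any $n\ge2$ servers, we find the least possible average AoI and MGF to first order in the number of sources $N$. Round robin attains them, and its optimal packet rate is finite even when packets are free.

The closest earlier results on the choice of traffic are of two kinds. For one source and one preemptive exponential server, the formulas of \cite{inoue} show that periodic arrivals are best among renewal arrivals of a given rate. For several sources, lower bounds and nearly periodic open-loop schedules are known when transmissions fail independently with prescribed probabilities \cite{eywa}. In a tandem, the losses are correlated and are caused by the traffic itself. Our lower bound must therefore also exclude bursts, uneven spacings, and interleavings of the sources. To our knowledge, the optimum was not known for any multi-source tandem.

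\section{System Model}

There are $N$ sources, $n$ servers in series, and one sink. Server $j$ holds at most one packet and has independent exponential service times of rate $\mu_j$. We write $\mu_{\min}=\min_j\mu_j$. The model of \cite{source} has $n=2$, $\mu_1=\mu$, and $\mu_2=\alpha$. The AoI of source $i$ at time $t$ is $\Delta_i(t)$. The system starts empty, with $\Delta_i(0)=0$.

\subsection{Packet Management Policies and Traffic}

A packet that reaches an idle server enters service. If the server is busy, the \emph{preemptive policy} discards the packet in service and the \emph{blocking policy} discards the incoming one. As in \cite{source}, all servers use the same policy.

An \emph{open-loop traffic} is a locally finite set of generation times, each marked with a source index. It may be random, but it is independent of the service times. It need not be stationary, and the sources may be dependent and have different rates. Let $A(H)$ count the packets generated in $[0,H)$. The traffic has \emph{rate at most} $\lambda\in(0,\infty]$ if $\limsup_{H\to\infty}\E[A(H)]/H\le\lambda$. \emph{Round robin with spacing $T$} generates one packet every $T$ time units, taking the sources in cyclic order.

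To treat the average AoI and the MGF together, put $\phi_s(x)=(e^{sx}-1)/s$ for $s>0$ and $\phi_0(x)=x$, and define
\begin{equation}\label{cost}
C_N(s)=\liminf_{H\to\infty}\frac1{NH}\sum_{i=1}^N\int_0^H\E\,\phi_s\Big(\frac{\Delta_i(t)}N\Big)dt .
\end{equation}
Then $NC_N(0)$ is the average AoI and $1+sC_N(s)$ is the MGF at $s/N$, both averaged over the sources.

For $n=2$ and Poisson sources of rate $\lambda/N$ each, Theorems 1 and 2 of \cite{source} give, under either policy,
\begin{align}
&\lim_{N\to\infty}C_N(s)=\frac1{\theta_\lambda-s}\quad(0\le s<\theta_\lambda),\label{poisson}\\
&\frac1{\theta_\lambda}=\frac1\lambda+\frac1\mu+\frac1\alpha-\frac1{\lambda+\mu+\alpha}.\label{thetal}
\end{align}
The limit is infinite for $s\ge\theta_\lambda$.

\subsection{Summary of the Main Results}

Let $W$ be a sum of $n$ independent Laplace variables with densities $(\mu_j/2)e^{-\mu_j|x|}$, and set
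\begin{equation}
G(T)=\Pr(|W|>T),\quad g=-G',\quad \theta=g(0).
\end{equation}
We will see that $G(T)$ is the loss probability of packets spaced $T$ apart. For $n=2$, we have $\theta=\mu\alpha/(\mu+\alpha)$ and
\begin{equation}\label{G2}
G(T)=\frac{\alpha^2e^{-\mu T}-\mu^2e^{-\alpha T}}{\alpha^2-\mu^2},
\end{equation}
which becomes $(1+\mu T/2)e^{-\mu T}$ when $\alpha=\mu$.

Let $U$ be uniform on $[0,1]$, and let $K$ be an independent geometric variable with $\Pr(K\ge k)=G(T)^k$ for $k\ge0$. Define $J_s(T)=\E\,\phi_s(T(U+K))$. Explicitly, with $G=G(T)$,
\begin{align}
J_0(T)&=\frac{T}{1-G}-\frac T2,\label{J0}\\
1+sJ_s(T)&=\frac{e^{sT}-1}{sT}\cdot\frac{1-G}{1-Ge^{sT}}\quad(s>0),\label{Js}
\end{align}
where $J_s(T)=\infty$ if $Ge^{sT}\ge1$. Finally, let
\begin{equation}\label{Jstar}
J_s^*=\inf\{J_s(T):\ T>0,\ T\ge1/\lambda\}.
\end{equation}
The following three theorems hold under both policies.

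\begin{theorem}\label{lower}
Let $n\ge2$, $\lambda\in(0,\infty]$, and $0\le s<\mu_{\min}$. For every $N$, every open-loop traffic of rate at most $\lambda$ satisfies
\begin{equation}\label{main}
C_N(s)\ge J_s^*\bigg(1-2(2+sJ_s^*)\sqrt{\frac{n(1+sJ_s^*)}N}\bigg).
\end{equation}
In particular, its average AoI is at least $NJ_0^*(1-4\sqrt{n/N})$.
\end{theorem}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

\begin{theorem}\label{upper}
Under the same assumptions, $J_s^*$ is finite and is attained at some $T^*\in(0,\infty)$. Round robin with spacing $T^*$ satisfies
\begin{equation}
C_N(s)\le J_s^*+O(N^{-1}\ln N)
\end{equation}
as $N\to\infty$ with the other parameters fixed. This remains true with $\limsup$ in \eqref{cost}.
\end{theorem}
\begin{proof}
See Sections \ref{sec:spacing} and \ref{sec:upper}.
\end{proof}

Thus the optimal value of $C_N(s)$ tends to $J_s^*$. The last theorem measures the improvement over Poisson traffic.

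\begin{theorem}\label{compare}
Let $\lambda=\infty$ in \eqref{Jstar}.

i) For $n\ge2$, the infimum of $\lim_N C_N(0)$ over equal-rate Poisson traffic of fixed total rate is $1/\theta$, and
\begin{equation}\label{rinf}
1>\theta J_0^*\ge\min_{x>0}\frac{2x}{\sqrt\pi}\Big(\frac1{\erf x}-\frac12\Big)\approx0.765 .
\end{equation}
Equal service rates approach the lower bound as $n\to\infty$.

ii) For $n=2$, the ratio $\theta J_0^*$ is smallest when $\mu=\alpha$, where it is approximately $0.855$.

iii) For $n\ge1$, $N\ge2$, and $0\le z\le t$, every open-loop traffic satisfies
\begin{equation}\label{tail}
\sum_{i=1}^N\Pr(\Delta_i(t)\ge z)\ge(N-1)e^{-\mu_{\min}z/(N-1)}.
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec:compare}.
\end{proof}

By \eqref{tail}, if $s>\mu_{\min}$ and $N$ is large, then $C_N(s)=\infty$ for every traffic. Theorems \ref{lower} and \ref{upper} therefore cover all $s\ge0$ at which the limiting MGF can be finite, except possibly the endpoint. For $n=1$, integrating \eqref{tail} gives the bound $(N-2)/\mu$ quoted in the introduction.

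\section{The Merging-Path Technique}

\subsection{Paths and Slots}

We use the standard representation of memoryless servers by Poisson clocks; couplings of this kind are applied to the AoI in \cite{bedewy}. Server $j$ has an independent Poisson process of \emph{ticks} of rate $\mu_j$, and it releases its packet, if any, at each tick. Let $\sigma_j(t)$ be its first tick after time $t$.

The \emph{path} from time $t$ enters server 1 at $t$ and leaves each server at that server's next tick. It exits at time $D(t)=\sigma_n\circ\cdots\circ\sigma_1(t)$. Paths keep their order. Two paths \emph{merge} if they are ever at the same server at the same time, which is equivalent to having the same exit time.

A packet follows the path from its generation time until it is discarded. By induction over the merges, each group of merged paths belongs to a run of consecutive packets and carries exactly one of them. This is the last of the run under preemption, and the first under blocking.

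Accordingly, the \emph{partner} of a packet is the next packet generated under preemption, and the previous one under blocking. A packet is discarded if and only if its path merges with that of its partner. Its \emph{slot} is the interval $(u,v]$ between the two generation times. Slots of different packets are disjoint, so the sources compete for total slot length.

\subsection{The Loss Probability of a Set of Slots}

Let $S$ be a sum of independent exponential variables of rates $\mu_j^2$, and put $Z=1/(2\sqrt S)$. The characteristic function of $W$ is $\prod_j\mu_j^2/(\mu_j^2+\omega^2)=\E[e^{-S\omega^2}]$. Hence $W$ is a mixture of centered Gaussians, and
\begin{equation}\label{mix}
1-G(T)=\E[\erf(TZ)],\qquad \theta=2\,\E[Z]/\sqrt\pi .
\end{equation}
So $G$ is convex and strictly decreasing. Keeping only the slowest server in $S$ shows that $G(T)\ge e^{-\mu_{\min}T}$. Since $\E[e^{s|W|}]<\infty$ for $s<\mu_{\min}$, we have $e^{sT}G(T)\to0$ as $T\to\infty$ for these $s$. For $n\ge2$, the density of $W$ is even and twice continuously differentiable, so
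\begin{equation}\label{small}
1-G(T)=\theta T+O(T^3)\qquad(T\to0).
\end{equation}

The first lemma says that splitting a given slot length among several packets never improves the chance that at least one is delivered.

\begin{lemma}\label{slots}
Let $B$ be a finite union of disjoint intervals $(u_l,v_l]$ of total length $T<\infty$. Then
\[
\Pr\big(D(u_l)=D(v_l)\text{ for all }l\big)\ge G(T),
\]
with equality for a single interval.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$, the event is that $B$ contains no tick, and it has probability $e^{-\mu_1T}=G(T)$.

Let $n\ge2$, and let $\tilde G$ and $\tilde W$ refer to servers $2,\ldots,n$. Put $B'=\bigcup_l(\sigma_1(u_l),\sigma_1(v_l)]$. By induction, the probability is at least $\E[\tilde G(|B'|)]$, with equality for a single interval. From now on, all ticks are those of server 1. The set $B'$ is the union of the gaps between consecutive ticks that start at a tick in $B$.

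If $B$ contains no tick, then $B'$ is empty. Otherwise, let $\tau$ be the first tick in $B$, and let $\tau'$ be the first later tick outside $B$. Set
\[
X=|B\cap(-\infty,\tau]|,\qquad X'=|(\tau,\tau']\setminus B| .
\]
We can regard $X$ and $X'$ as independent exponential variables of rate $\mu_1$, where $X>T$ means that $B$ contains no tick.

On $\{X<T\}$, the set $B'$ consists of $(\tau,\tau']$ and the gaps that start at ticks in $B\cap(\tau',\infty)$. Ticks have rate $\mu_1$ and gaps have mean $1/\mu_1$. Given the history up to $\tau'$, these later gaps therefore have expected total length $|B\cap(\tau',\infty)|$. The conditional mean of $|B'|$ is thus $T-X+X'$. Writing $\tilde q=1-\tilde G$ and applying Jensen's inequality, we get
\begin{equation}\label{jensen}
\E[\tilde G(|B'|)]\ge1-\E[\tilde q(T-X+X');\,X<T].
\end{equation}
For a single interval there are no later gaps, and equality holds.

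Extend $\tilde q$ to the odd function $\tilde q(x)=\E[\sgn(x+\tilde W)]$. Given $X>T$, the variable $T-X+X'$ is symmetric by memorylessness. We may therefore drop the restriction $X<T$ in \eqref{jensen}. Since $X'-X$ is a Laplace variable, the right side equals $1-\E[\sgn(T+W)]=G(T)$.
\end{proof}

To exclude mixtures of different spacings, we need one more property of $G$.

\begin{lemma}\label{mills}
The function $R=G/g$ is convex on $(0,\infty)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{AoI Analysis Using Merging Paths}

In the first three subsections, $n\ge2$ and $0\le s<\mu_{\min}$.

\subsection{The Optimal Spacing}\label{sec:spacing}

\subsubsection{Existence of $T^*$}
By \eqref{J0} and \eqref{small},
\begin{equation}\label{J0small}
J_0(T)=1/\theta-T/2+O(T^2)\qquad(T\to0),
\end{equation}
and $J_0(T)\ge T/2$ for all $T$. For $s>0$, the reciprocal of $1+sJ_s(T)$ is the positive part of
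\[
sT\Big(\frac1{e^{sT}-1}-\frac{G(T)}{1-G(T)}\Big).
\]
Near zero, this expression is $1-s/\theta+sT/2+O(T^2)$. For large $T$, it is positive and tends to zero. In both cases, the optimum in \eqref{Jstar} is finite and is not approached as $T\to0$ or $T\to\infty$. By continuity, a minimizer $T^*\in(0,\infty)$ exists.

\subsubsection{The value of an update attempt}
For any $T$ with $J_s(T)<\infty$, put $\xi_T(t)=\E\,\phi_s(t+TK)$ for $0\le t\le T$. Then
\begin{equation}\label{orbit}
\xi_T'=1+s\xi_T,\qquad \xi_T(0)=G(T)\,\xi_T(T),
\end{equation}
and $J_s(T)$ is the mean of $\xi_T$ over $[0,T]$. Let $x_-=\xi_{T^*}(0)$ and $x_+=\xi_{T^*}(T^*)$, and define
\begin{equation}\label{c}
c=x_-+x_++sx_-x_+ .
\end{equation}
For $s=0$, we have $c=2J_0^*$. For $s>0$, the function $1+s\xi_{T^*}$ is an exponential, so $1+sc=(1+s\xi_{T^*}(T^*/2))^2\le(1+sJ_s^*)^2$. In both cases,
\begin{equation}\label{cbound}
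c\le J_s^*(2+sJ_s^*).
\end{equation}

For $\gamma\in[0,1]$, define
\begin{equation}\label{h}
h(\gamma)=\max_{x\ge0}\int_{\gamma x}^x\frac{c-v}{1+sv}\,dv .
\end{equation}
This will bound the benefit of an attempt that fails with probability $\gamma$. For $\gamma<1$, the derivative of the integral in $x$ has the sign of $c-(1+\gamma)x-s\gamma x^2$. The maximizer $x_\gamma$ is therefore the positive root of
\begin{equation}\label{root}
(1+\gamma)x+s\gamma x^2=c .
\end{equation}
Differentiating \eqref{h} at the maximizer and using \eqref{root} gives
\begin{equation}\label{hprime}
h'(\gamma)=-x_\gamma\frac{c-\gamma x_\gamma}{1+s\gamma x_\gamma}=-x_\gamma^2\in[-c^2,0).
\end{equation}

\subsubsection{A supporting line}
Put $F(T)=h(G(T))$, so that $F(0)=0$.

\begin{lemma}\label{line}
There are $a>0$ and $b\ge0$ such that $F(T)\le aT+b$ for all $T\ge0$ and $a+b\lambda=c-J_s^*$. If $\lambda=\infty$, then $b=0$ and $b\lambda$ is read as $0$.
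\end{lemma}

\begin{proof}
Take $x=\xi_T(T)$ in \eqref{h} and substitute $v=\xi_T(t)$. By \eqref{orbit},
\begin{equation}\label{touch}
F(T)\ge T(c-J_s(T))
\end{equation}
for all $T$ near $T^*$. Equality holds at $T^*$, because $x_+$ solves \eqref{root} by \eqref{c}. The two sides of \eqref{touch} thus have a common tangent $aT+b$ at $T^*$, with
\[
a=F'(T^*)>0,\qquad b=(T^*)^2J_s'(T^*).
\]
Since $T^*$ is a minimizer, $b\ge0$, and $b=0$ unless $T^*=1/\lambda$. Hence $a+b\lambda=a+b/T^*=c-J_s^*$.

It remains to show that $F$ lies below this tangent. By \eqref{hprime}, $F'=x^2g$, where $x=x_{G(T)}$. Differentiating \eqref{root} gives $dx/dT=gx(1+sx)/Q$, where
\[
Q=1+G+2sGx=\sqrt{(1+G)^2+4scG}.
\]
Using $Rg'/g=-1-R'$, we obtain
\begin{align*}
R\,\frac{F''}{F'}&=\frac{2G(1+sx)}Q-1-R'\\
&=-R'-\frac{1-G}{\sqrt{(1+G)^2+4scG}} .
\end{align*}
By Lemma \ref{mills}, the right side is strictly decreasing in $T$. So, for some $T_0\in[0,\infty]$, the function $F$ is strictly convex up to $T_0$ and concave after it.

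If $T^*\le T_0$, strict convexity and $F(0)=0$ would give $b<0$. Hence $T^*>T_0$, and concavity puts $F$ below the tangent on $[T_0,\infty)$. On $[0,T_0]$, the function $F$ is convex and is at most the tangent at both endpoints, so the bound holds there too.
\end{proof}

\subsection{Arbitrary Open-Loop Traffic}\label{sec:lower}

We condition on the traffic, which does not change the law of the ticks. Fix $L>0$, and call $[kL,(k+1)L)$ block $k$.

\subsubsection{One attempt per source and block}
Call a packet \emph{interior} if it has a partner generated in the same block. Call it \emph{lost in its block} if it is interior and the two paths merge before the block ends. Let $E_{ik}$ be the event that some packet of source $i$ generated in block $k$ is not lost in its block, and put $\gamma_{ik}=1-\Pr(E_{ik})$. This event depends only on the ticks in block $k$. For fixed $i$, the events $E_{i0},E_{i1},\ldots$ are therefore independent.

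Call a packet \emph{exceptional} if it is not interior, or if its path merges with its partner's only after its block ends. A block has at most one packet that is not interior. Every other exceptional packet corresponds to two consecutive paths that are at different servers when the block ends. Since paths keep their order, there are at most $n-1$ such pairs. Thus, if $\epsilon_{ik}$ is the probability that source $i$ has an exceptional packet in block $k$, then $\sum_i\epsilon_{ik}\le n$.

Let $T_{ik}$ be the total slot length of the interior packets of source $i$ in block $k$, so that $\sum_iT_{ik}\le L$. If all these packets are discarded and source $i$ has no exceptional packet in the block, then $E_{ik}$ fails. Lemma \ref{slots} gives $\gamma_{ik}\ge G(T_{ik})-\epsilon_{ik}$. By \eqref{hprime},
\[
h(\gamma_{ik})\le F(T_{ik})+c^2\epsilon_{ik}.
\]
Let $A_k$ be the number of packets in block $k$. At most $A_k$ sources have $T_{ik}>0$, and $F(0)=0$. Lemma \ref{line} now yields
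\begin{equation}\label{budget}
\sum_{i=1}^Nh(\gamma_{ik})\le aL+bA_k+c^2n .
\end{equation}

\subsubsection{A comparison age process}
Define
\[
Y_i(t)=t-\max\{kL\le t:\ k=0\text{ or }E_{ik}\text{ occurs}\}.
\]
If a packet of source $i$ generated in block $k$ is ever delivered, then $E_{ik}$ occurs. Hence
\begin{equation}\label{DY}
\Delta_i(t)\ge Y_i(t)-L .
\end{equation}
Put $y_i(t)=\E\,\phi_s(Y_i(t)/N)$. Inside a block, $Ny_i'=1+sy_i$. At time $kL$, independence shows that $y_i$ is multiplied by $\gamma_{ik}$.

Consider the nonnegative potential
\[
\Psi(y)=\int_c^y\frac{v-c}{1+sv}\,dv\qquad(y\ge0).
\]
Inside a block, $\Psi(y_i(t))$ has derivative $(y_i-c)/N$. At time $kL$, it increases by at most $h(\gamma_{ik})$, by \eqref{h}. For $H$ a multiple of $L$, it follows that
\[
0\le\Psi(0)+\frac1N\int_0^H(y_i-c)\,dt+\sum_{k<H/L}h(\gamma_{ik}).
\]
Summing over $i$ and using \eqref{budget}, we get
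\begin{align}
\frac1{NH}\sum_i\int_0^Hy_i\,dt\ge{}&c-a-b\frac{A(H)}H\nonumber\\
&-\frac{c^2n}L-\frac{N\Psi(0)}H .\label{sum}
\end{align}

\subsubsection{Completion of the bound}
Average \eqref{sum} over the traffic and let $H\to\infty$. By Lemma \ref{line}, the lower limit of the right side is at least $J_s^*-c^2n/L$. Restricting $H$ to multiples of $L$ loses nothing, since the integrands are nonnegative. By \eqref{DY},
\[
\phi_s(\Delta_i/N)\ge e^{-sL/N}\phi_s(Y_i/N)-L/N .
\]
Using $1-sL/N\le e^{-sL/N}\le1$, we conclude that
\[
C_N(s)\ge J_s^*-(1+sJ_s^*)\frac LN-\frac{c^2n}L .
\]
Choosing $L=c\sqrt{nN/(1+sJ_s^*)}$ and applying \eqref{cbound} proves Theorem \ref{lower}.

\subsection{Round-Robin Traffic}\label{sec:upper}

Let $T=T^*$, so that the packet rate is at most $\lambda$, and let $d=(2/\mu_{\min})\ln N$. The duration of a path is a sum of independent exponential variables of rates $\mu_j$. By the Chernoff bound with exponent $\mu_{\min}/2$, it exceeds $d$ with probability at most $2^n/N$.

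Call a packet generated at time $t$ \emph{good} if it is delivered by time $t+d$. By the equality case of Lemma \ref{slots}, a packet fails to be good with probability at most $G_N=G(T)+2^n/N$. Whether it is good depends only on the ticks in $[t-T,t+d]$. For large $N$, we have $d+T<NT$, so these events are independent for the packets of any one source.

Fix a source and a time $t\ge d+NT$. Let $v\in[0,NT)$ be the time from the source's last generation instant at or before $t-d$ to $t-d$. Counting back to its last good packet shows that its AoI at time $t$ is stochastically at most $d+v+NTK'$, where $\Pr(K'\ge k)=G_N^k$. Under time averaging, $v/(NT)$ is uniform on $[0,1]$. Hence, with $\limsup$ in \eqref{cost},
\[
C_N(s)\le\E\,\phi_s\big(d/N+T(U+K')\big).
\]
Since $G(T)e^{sT}<1$, the expressions \eqref{J0} and \eqref{Js} are smooth in $G$ near $G(T)$. The right side is therefore $J_s^*+O(N^{-1}\ln N)$. This proves Theorem \ref{upper}.

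\subsection{Comparison with Poisson Traffic}\label{sec:compare}

\subsubsection{Any number of servers}
Consider equal-rate Poisson sources of total rate $\nu$. By Lemma \ref{slots}, the delivery rate is
\begin{equation}\label{thru}
\theta_\nu=\E\big[\nu\big(1-G(X/\nu)\big)\big],
\end{equation}
where $X$ is exponential with mean one. Since $1-G$ is concave, $\theta_\nu$ increases to $\theta$ as $\nu\to\infty$.

The AoI of source $i$ at time $t$ is at least $z$ exactly when none of its packets generated after $t-z$ is delivered by $t$. In steady state, the AoI thus has the law of the waiting time until a future packet of source $i$ is delivered. The source indices are independent, uniform, and independent of which packets survive. The wait therefore covers a geometric number of deliveries with mean $N$, plus at most $n$ deliveries of old packets.

Deliveries are transitions of a finite irreducible Markov chain, so $k$ of them take expected time $k/\theta_\nu+O(1)$. Hence $C_N(0)\to1/\theta_\nu$, whose infimum over $\nu$ is $1/\theta$.

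The strict inequality in \eqref{rinf} follows from \eqref{J0small}. For the other one, put $x=T\,\E[Z]$. By \eqref{mix} and Jensen's inequality, $\theta T=2x/\sqrt\pi$ and $1-G(T)\le\erf x$. Substituting in \eqref{J0} gives the bound.

If all rates equal one, then $S/n\to1$ in probability and $\E[S^{-1/2}]=\Gamma(n-\frac12)/\Gamma(n)\sim n^{-1/2}$. So $Z/\E[Z]\to1$ in probability, and $1-G(x/\E[Z])\to\erf x$ for every $x$. The bound is therefore approached, which proves part i).

\subsubsection{Two servers}
Scale time so that $\theta=1$, that is, $1/\mu+1/\alpha=1$. Let $X_1$ and $X_2$ be independent exponential variables with mean one. Then \eqref{G2} can be written as
\[
G(T)=\E\big[(X_1/\mu+X_2/\alpha-T)^+\big].
\]
Exchanging $X_1$ and $X_2$ leaves this unchanged. Averaging the two forms and using convexity gives $G(T)\ge\E[((X_1+X_2)/2-T)^+]$, which is the value for $\mu=\alpha$. Since \eqref{J0} increases with $G$, the smallest ratio occurs at equal rates. It equals
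\[
\frac12\min_{T>0}\Big(\frac T{1-(1+T/2)e^{-T}}-\frac T2\Big)\approx0.855 .
\]
This proves part ii).

\subsubsection{The tail bound}
Condition on the traffic. Among the packets generated in $(t-z,t]$, at most one has no partner in that interval. Choose $N-1$ sources that did not generate such a packet, and let $T_i$ be the total slot length of the packets of source $i$ in the interval. These lengths sum to at most $z$. Lemma \ref{slots} gives
\[
\Pr(\Delta_i(t)\ge z)\ge G(T_i)\ge e^{-\mu_{\min}T_i}.
\]
Summing and applying Jensen's inequality gives \eqref{tail}, which completes the proof of Theorem \ref{compare}.

\section{Validations and Numerical Results}

Take $n=2$ and $\mu=\alpha=1$. Then \eqref{thru} evaluates to $\theta_\lambda=\lambda(\lambda+2)/(2(\lambda+1)^2)$. This agrees with \eqref{thetal}, which comes from the analysis of \cite{source} by a different method.

Table \ref{tab} evaluates \eqref{poisson} and \eqref{Jstar} for $\lambda=5$, the example used in \cite{source}. The optimal traffic lowers the average AoI by about $17\%$ while generating about one seventh as many packets. The best spacing is larger for the MGF, which weights large ages more heavily.

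With equal-rate Poisson traffic of any fixed total rate, the limiting MGF is infinite for $s\ge1/2$. With the optimal traffic, it is finite for every $s<1$. The gain in average AoI is also larger under a tight cap: for $\lambda=1/4$, the limit of $C_N(0)$ falls from $5.56$ to $2.23$.

\begin{table}[h]
\centering
\caption{Limits as $N\to\infty$ for $\mu=\alpha=1$ and $\lambda=5$}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Quantity & Poisson & Optimal & $T^*$\\
\hline
Average AoI divided by $N$ & 2.06 & 1.71 & 1.4\\
MGF at $0.4/N$ & 5.65 & 2.80 & 2.2\\
MGF at $0.5/N$ & $\infty$ & 4.56 & 2.7\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

For bufferless exponential tandems that are all preemptive or all blocking, we found the least average AoI and MGF that open-loop traffic can achieve, to first order in the number of sources. Evenly spaced round robin attains them. It strictly improves on heavy Poisson traffic as soon as a second server is present. The exact optimum for small $N$, and tandems that mix the two policies, are not settled here.

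\appendices
\section{Proof of Lemma \ref{mills}}\label{app}

The argument uses the classical variation-diminishing property of the Laplace kernel \cite{karlin}, and we prove the case that we need.

Let $p_j$ be the density of the sum of the first $j$ Laplace variables, and put $p=p_n$. Then $R(x)=\Pr(W>x)/p(x)$ for $x>0$. Convolution preserves log-concavity, so $R(x)=\int_0^\infty p(x+v)/p(x)\,dv$ is nonincreasing. We also have
\begin{equation}\label{levy}
xp(x)=(p*\kappa)(x),\quad \kappa(x)=\sgn(x)\sum_{j=1}^ne^{-\mu_j|x|},
\end{equation}
because both sides have Fourier transform $\hat p(\omega)\sum_j2\mathrm{i}\omega/(\mu_j^2+\omega^2)$, where $\hat p(\omega)=\E[e^{\mathrm{i}\omega W}]$.

Suppose that $R$ is not convex. Raising a suitable chord slightly gives a line $\beta_0-\beta_1x$, with $\beta_1\ge0$, such that $R(x)-\beta_0+\beta_1x$ has signs $-,+,-$ at three increasing points. Define
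\[
w=\mathbf 1_{(-\infty,0)}+\beta_1\kappa,\qquad f_j=p_j*w-\beta_0p_j .
\]
The function $w$ is nonincreasing on $(-\infty,0)$ and nonnegative on $(0,\infty)$. By \eqref{levy}, $f_n(x)=p(x)(R(x)-\beta_0+\beta_1x)$ for $x>0$, so $f_n$ has the sign pattern $-,+,-$.

Each $f_j$ is continuous, with limits $1$ at $-\infty$ and $0$ at $+\infty$. The Laplace density of rate $\mu_j$ is the Green function of $1-\mu_j^{-2}d^2/dx^2$. Hence
\begin{align}
f_j-f_j''/\mu_j^2&=f_{j-1}&&\text{on }\mathbb R,\ j\ge2,\label{odej}\\
f_1-f_1''/\mu_1^2&=w&&\text{on }\mathbb R\setminus\{0\}.\label{ode1}
\end{align}

If $f_j$ has the pattern $-,+,-$, then its limits force a negative local minimum, a positive local maximum, and a negative local minimum at some points $z_1<z_2<z_3$. For $j\ge2$, equation \eqref{odej} shows that $f_{j-1}$ has the same signs at these points. By descending induction, $f_1$ has three such extrema.

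If $z_3>0$, then \eqref{ode1} gives $w(z_3)<0$, which is impossible. Hence $z_1<z_2<0$, and \eqref{ode1} gives $w(z_1)<0<w(z_2)$. This contradicts the monotonicity of $w$ on $(-\infty,0)$. Therefore $R$ is convex.

\end{document}
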